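# On supervised reduction without moment conditions

Claude

*Autonomous unpublished manuscript*

*Abstract:* Xu and Wang (2021) showed that the coordinates predicted by their dual inverse regression method are root-$n$ accurate. They fixed the number of predictors $p$, and assumed six moments for the signal and four for the errors. We prove a finite-sample version of their theorem that holds for every error distribution. It allows misspecified basis functions and, with a ridge term, more predictors than observations. When the errors in the reduction are independent of the remaining errors, the method attains the minimax rate of the normal model whatever the distribution of the remaining errors. Under mild conditions, this independence is equivalent to sufficiency. We then construct a minimum distance estimator that attains the optimal rate $\sqrt{p/n}$ in this model with no moment, symmetry or density assumption. Its dependence on the fraction of adversarial outliers is also optimal.

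*Key words and phrases:* Exchangeability, heavy tails, inverse regression, minimax rate, minimum distance estimation, sufficient dimension reduction.

## 1. Introduction

A regression of $Y\in\mathbb R$ on $X\in\mathbb R^p$ is easier to display and to model once $X$ has been replaced by a few linear combinations. For a $p\times d$ matrix $\eta$, the reduction $\eta^\top X$ is called sufficient if

$$Y\perp\!\!\!\perp X\mid \eta^\top X. \tag{1.1}$$

Sliced inverse regression (Li, 1991) and principal fitted components (Cook, 2007; Cook and Forzani, 2008) estimate such a reduction from sample means and covariances. Their theory therefore relies on moment conditions, although (1.1) involves none.

Xu and Wang (2021) studied the model $X=\mu+\Gamma v_Y+\epsilon$, with $\mathrm{Var}(\epsilon)=\Delta$ and $\Gamma^\top\Delta^{-1}\Gamma=I_d$. Their method, supervised reduction via inverse regression (SRIR), works in the sample-based space and predicts the coordinates of a new observation directly. Their Theorem 1 states that the prediction satisfies

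$$\hat v^*=R\,(v_{y^*}+\Gamma^\top\Delta^{-1}\epsilon^*)+O_P(n^{-1/2}) \tag{1.2}$$

for an orthogonal matrix $R$. It assumes that $p$ is fixed, that the basis for $v_y$ is correctly specified, and that $v_Y$ and $\epsilon$ have six and four moments, respectively. Their Theorem 2 allows a misspecified basis, with an affine map in place of $R$.

Results for growing $p$ also restrict the tails. Cook et al. (2012) obtained rates for the reduction of a new observation, with $d$ fixed, under conditions on the fourth moments of the whole error vector. The sharp theory of sliced inverse regression, due to Lin et al. (2018), Lin et al. (2021) and Huang et al. (2023), assumes normal or sub-Gaussian predictors. Heavy tails have been treated under elliptical symmetry (Luo et al., 2009; Chen et al., 2022), and in fixed dimension by robust scatter matrices (Liski et al., 2014; Nordhausen and Tyler, 2015). We know of no result that gives the rate $\sqrt{p/n}$ for errors of unrestricted shape and tails.

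In this article we obtain two such results. The first concerns SRIR itself. We bound its error in finite samples, explicitly in $p$, $d$, the size of the basis and the signal strength. The $p-d$ error coordinates outside the reduction may have any joint distribution. Some condition on the other $d$ coordinates is unavoidable for SRIR, and our second result removes it by changing the estimator. A lower bound shows that both rates are optimal.

The proofs borrow two ideas. The first is to control the leverage of a new point by exchangeability, as Forster and Warmuth (2002) and Mourtada and Rosasco (2022) did in linear regression. The second is minimum distance estimation over a small class of sets (Yatracos, 1985; Donoho and Liu, 1988). What we add is an expansion of the SRIR eigenproblem that is uniform over error distributions, and a dimension-free stability inequality for independence. Recovery of independent components from heavy-tailed data was studied by Anderson et al. (2015). Here only two blocks are independent, and the law within each block is arbitrary.

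Section 2 describes the model. Section 3 analyzes SRIR, and Section 4 gives the new estimator and the lower bound. Section 5 discusses what remains open. All proofs are in the Supplementary Materials that follow it.

## 2. The inverse regression model

Throughout,

$$X=\mu+\Gamma v_Y+\epsilon,\qquad \epsilon\perp\!\!\!\perp Y, \tag{2.1}$$

where $\Gamma\in\mathbb R^{p\times d}$ has known rank $d<p$ and the function $v_y\in\mathbb R^d$ is unknown. The training pairs $(x_i,y_i)$, $i=1,\dots,n$, and the new pair $(x^*,y^*)$ are independent draws from (2.1). We write $\|\cdot\|$ for the Euclidean or spectral norm. The positive constants $C$ and $c$ are universal unless stated otherwise.

Let $\Gamma_0$ be an orthonormal basis of $\mathrm{span}(\Gamma)^\perp$. For $\eta$ with $\eta^\top\Gamma=I_d$, put

$$\xi=\eta^\top\epsilon,\qquad W=\Gamma_0^\top\epsilon,\qquad Z=\eta^\top(X-\mu)=v_Y+\xi .$$

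The target in (1.2) is $Z$ with $\eta=\Delta^{-1}\Gamma$, and the standing conditions of Xu and Wang (2021) make this reduction sufficient. The following proposition describes sufficiency without reference to $\Delta$.

**Proposition 1.** *If $\xi\perp\!\!\!\perp W$, then $Z$ is sufficient. The converse holds if $\xi$ has a positive density on $\mathbb R^d$ and the differences of points in the support of $v_Y$ generate a dense subgroup of $\mathbb R^d$.*

The last condition holds when the support of $Y$ is an interval, $v_y$ is continuous, and $v_Y$ is not confined to a hyperplane. In that case the closure of the subgroup is connected, so it is a linear subspace, and it must be $\mathbb R^d$.

## 3. Reduction in the dual space

### 3.1 The method

Let $f_y\in\mathbb R^r$, $r\ge d$, be a vector of basis functions. Let $\mathbf X,\mathbf V,\mathbf F,\mathbf E$ be the column-centered matrices formed from $x_i,v_{y_i},f_{y_i},\epsilon_i$, and let $P$ project onto the columns of $\mathbf F$. For $\alpha\ge0$, define

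$$\hat\Sigma=n^{-1}\mathbf X^\top P\mathbf X,\qquad \hat\Delta=n^{-1}\mathbf X^\top(I-P)\mathbf X+\alpha I_p .$$

Let $\hat\lambda_1\ge\dots\ge\hat\lambda_d$ be the leading eigenvalues of $\hat\Delta^{-1}\hat\Sigma$. Collect their eigenvectors in $\hat\eta$, with $\hat\eta^\top\hat\Delta\hat\eta=I_d$. Then $\hat{\mathbf V}=P\mathbf X\hat\eta$, with rows $\hat v_i^\top$, contains the principal coordinates of the dual matrix $P\mathbf X\hat\Delta^{-1}\mathbf X^\top P$.

SRIR takes $\alpha=0$ and adds a new point by the formula of Gower (1968):

$$\hat v^*=\tfrac12(\hat{\mathbf V}^\top\hat{\mathbf V})^{-1}\sum_i\hat v_i\{\|\hat v_i\|^2-\|\hat\Delta^{-1/2}(x^*-x_i)\|^2\}.$$

Expand the square, and use $\sum_i\hat v_i=0$ and the eigenvector equation. This gives $\hat v^*=\hat z^*+\hat c$, where

$$\hat z^*=\hat\eta^\top(x^*-\bar x),\qquad \hat c=\tfrac12(\hat{\mathbf V}^\top\hat{\mathbf V})^{-1}\sum_i\hat v_i\{\|\hat v_i\|^2-\|\hat\Delta^{-1/2}(x_i-\bar x)\|^2\}. \tag{3.1}$$

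This is the link with principal fitted components noted by Xu and Wang (2021). The offset $\hat c$ is common to all new points, so $\hat v^*$ and $\hat z^*$ are the same reduction. We study $\hat z^*$, and return to $\hat c$ in Corollary 1.

### 3.2 Theoretical properties

Theorems 1 and 2 are conditional on the responses. Put

$$\Lambda=n^{-1}\mathbf V^\top P\mathbf V,\qquad M=n^{-1}\mathbf V^\top(I-P)\mathbf V .$$

These are the parts of the signal that the basis captures and misses. A correct basis gives $M=0$. Since $\Delta$ need not exist, we first compare $\hat z^*$ with an oracle that knows $\Gamma$ and the sample covariance of the true errors. Define

$$\Delta_n=n^{-1}\mathbf E^\top\mathbf E+\alpha I_p,\quad S_n=(\Gamma^\top\Delta_n^{-1}\Gamma)^{-1},\quad \eta_n=\Delta_n^{-1}\Gamma S_n,\quad \Omega_n=S_n+M .$$

Let $T_+$ be the centered matrix of sums of squares and products of $\epsilon_1,\dots,\epsilon_n,\epsilon^*$. The effective dimension is

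$$p_\alpha=\mathrm E\,\mathrm{tr}\{T_+(T_++n\alpha I)^{-1}\}\le p\quad(\alpha>0),\qquad p_0=p .$$

We use two conventions. First, when $\alpha=0$, the events whose probabilities we bound are intersected with the event that $\hat\Delta$ and $\Delta_n$ are nonsingular. That event has probability one if $\epsilon$ has a density and $n>p+r$. Second, an error term defined through a singular matrix has infinite norm.

**Theorem 1.** *Let $\epsilon$ have any distribution. Put $A_n=\hat\eta^\top\Gamma\Omega_n^{1/2}$, and define $e_n$ by*

$$\hat z^*=A_n\{\Omega_n^{-1/2}\eta_n^\top(x^*-\bar x)+e_n\}.$$

*For $\lambda>0$, let $\kappa=1+1/\lambda$. Then, for $0<t\le1$,*

$$\Pr\big(\Lambda\succeq\lambda\Omega_n,\ \|A_n^\top A_n-I_d\|+\|e_n\|>t\big)\le \frac{C\kappa p_\alpha}{n}\Big(\frac d{t^2}+\frac rt\Big).$$

The signal condition $\Lambda\succeq\lambda\Omega_n$ can be checked from $d$ error coordinates alone, because $S_n\preceq\eta^\top\Delta_n\eta$ whenever $\eta^\top\Gamma=I_d$. There is no upper bound on the signal or on the condition number of $\Lambda$.

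To pass to a population target, fix $\eta$ with $\eta^\top\Gamma=I_d$. We use either of two conditions, in which $K\ge1$.

(C1) $\mathrm E(\xi\mid W)=0$ and $\mathrm E(\|\xi\|^2\mid W)\le Kd$.

(C2) $\alpha=0$, $\mathrm E\epsilon=0$, $\Delta\succ0$, $\mathrm{Cov}(\xi,W)=0$, and $\mathrm E(u^\top\epsilon)^4\le K(u^\top\Delta u)^2$ for all $u$.

Condition (C1) holds for a standardized $\xi$ that is independent of $W$, and it leaves the law of $W$ arbitrary. Condition (C2) holds for some $K$ under the assumptions of Xu and Wang (2021).

**Theorem 2.** *Assume $\mathrm{Var}(\xi)=I_d$, $\mathrm E\|\xi\|^4\le Kd^2$, and (C1) or (C2). Let $\Omega=I_d+M$, suppose that $\Lambda\succeq\lambda\Omega$, and let $\kappa=1+1/\lambda$. Put $\hat A=\hat\eta^\top\Gamma\Omega^{1/2}$, and define $e^*$ by*

$$\hat z^*=\hat A\{\Omega^{-1/2}\eta^\top(x^*-\bar x)+e^*\}.$$

*Then, for $0<t\le1$,*

$$\Pr\big(\|\hat A^\top\hat A-I_d\|+\|e^*\|>t\big)\le \frac C{t^2}\Big\{\frac{(K+1/\lambda)\,d\,(p_\alpha+d)}{n}+\alpha\|\eta\|_F^2\Big\}+\frac{C\kappa rp_\alpha}{nt}.$$

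Take $\alpha=0$, $K$ bounded and $r=O(d)$. The error is then $O_P\{(\kappa dp/n)^{1/2}\}$ whenever this quantity tends to zero. Theorem 4 shows that the rate is optimal for $p\ge2d$.

A ridge term permits $p>n$, a case that Xu and Wang (2021) left open. If $\Delta$ exists, Jensen's inequality gives $p_\alpha\le\mathrm{tr}\{\Delta(\Delta+\alpha I)^{-1}\}$. Suppose, for example, that (C1) holds, that the $j$th eigenvalue of $\Delta$ is $O(j^{-b})$ with $b>1$, and that $r,K,\kappa,\|\eta\|_F$ are bounded. Then $\alpha=n^{-b/(b+1)}$ gives the rate $n^{-b/(2b+2)}$, however large $p$ is.

For fixed $p$, we recover (1.2) under weaker moment conditions.

**Corollary 1.** *Fix the model and let $\alpha=0$. Suppose that $v_y=\beta f_y$, and that $f_Y$, $v_Y$ and $\epsilon$ have mean zero and finite positive definite covariances. Let $\Gamma^\top\Delta^{-1}\Gamma=I_d$ and $\eta=\Delta^{-1}\Gamma$.*

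*(a) If $\mathrm E\|\epsilon\|^4<\infty$, or if $\xi\perp\!\!\!\perp W$ and $\mathrm E\|\xi\|^4<\infty$, then (1.2) holds for $\hat z^*$.*

*(b) If $v_Y$ and $\epsilon$ have finite fourth moments, then (1.2) holds for $\hat v^*$ itself.*

### 3.3 A toy example

Let $Y$ be standard normal, $f_y=v_y=y$, and $X=(Z,W)^\top$ with $Z=Y+\xi$. Take $Y,\xi,W$ independent. If $\xi$ is standard normal and $W$ is Cauchy, Theorem 2 gives the root-$n$ rate, although $X$ has no mean.

Now exchange the laws of $\xi$ and $W$. Since $r=1$, the vector $\hat\eta$ is proportional to the least squares coefficient of $Y$ on $X$. In terms of centered sums of products, it is proportional to

$$(S_{ww}S_{zy}-S_{zw}S_{wy},\ \ S_{zz}S_{wy}-S_{zw}S_{zy})^\top .$$

Here $S_{ww},S_{zy},S_{zw}$ are $O_P(n)$, while $S_{zz}/n^2$ and $S_{wy}/\sqrt n$ have limit laws with no mass at zero. The first entry is thus $O_P(n^2)$, and the second has exact order $n^{5/2}$. The SRIR direction converges to the irrelevant predictor. Removing the conditions on $\xi$ therefore requires another estimator.

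## 4. Reduction when no moments exist

### 4.1 The proposed method

Proposition 1 suggests splitting $X$ into two blocks, so that the second is independent of the first block and the response together. Let $\mathcal J$ consist of all intervals and all sets $\{y:b^\top f_y\le s\}$. The basis is optional here; without one, set $r=0$. By a box we mean a product of $d$ intervals, possibly unbounded.

Let $\eta'$ and $\Gamma'$ be $p\times d$ matrices with $\eta'^\top\Gamma'$ nonsingular. For a law $\mathbb Q$ of $(X,Y)$, define

$$\mathcal D_{\mathbb Q}(\eta',\Gamma')=\sup|\mathbb Q(\mathcal E_1\cap\mathcal E_2)-\mathbb Q(\mathcal E_1)\mathbb Q(\mathcal E_2)|, \tag{4.1}$$

where

$$\mathcal E_1=\{Y\in J,\ G_1^\top X\in\mathcal B_1\},\qquad \mathcal E_2=\{G_2^\top X\in\mathcal B_2\}.$$

The supremum is over $J\in\mathcal J$, boxes $\mathcal B_1,\mathcal B_2$, and $p\times d$ matrices with $\mathrm{span}(G_1)\subseteq\mathrm{span}(\eta')$ and $G_2^\top\Gamma'=0$. The criterion depends only on the spans of $\eta'$ and $\Gamma'$.

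Let $(\check\eta,\check\Gamma)$ minimize (4.1) at the empirical law. A minimizer exists because the empirical criterion takes finitely many values. The estimated reduction is $\check\eta^\top x^*$. No tuning parameter is involved.

### 4.2 Theoretical properties

We assume the following.

(C3) $\xi\perp\!\!\!\perp W$, for some $\eta$ with $\eta^\top\Gamma=I_d$.

(C4) There are $\gamma,\pi>0$ with this property. For each unit vector $a\in\mathbb R^d$, there are a number $s$ and sets $J_1,J_2\in\mathcal J$, each of probability at least $\pi$, such that almost surely $a^\top v_Y\le s$ on $\{Y\in J_1\}$ and $a^\top v_Y\ge s+\gamma$ on $\{Y\in J_2\}$.

Suppose that $v_Y$ is not confined to a hyperplane. Then (C4) holds if either $v_y=\beta f_y$ or $v_y$ is continuous. To see this, take a nondegenerate simplex with vertices in the support of $v_Y$, and let $3\gamma$ be its smallest width. In any direction, two of the balls of radius $\gamma$ around the vertices are separated by $\gamma$. In the first case, use half-spaces containing these balls. In the second, take vertices of the form $v_y$ with $y$ in the support of $Y$, and use short intervals around these $y$. A continuous curve thus needs no basis and no rank condition on $\mathrm{Cov}(f_Y,v_Y)$.

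In place of a standard deviation, we use any $L>0$ such that $\Pr(\|Z\|_\infty>L)\le1/(20d)$. Such an $L$ always exists.

**Theorem 3.** *Assume (C3) and (C4). Suppose that an adversary inspects the training sample and replaces at most $\zeta n$ pairs. There are constants $C$ and $c$, depending only on $d$, $\pi$ and $L/\gamma$, for which the following holds. Let $s>0$ and*

$$\delta=\sqrt{(p+r+s)/n}+\zeta\le c .$$

*Then, with probability at least $1-e^{-s}$, every minimizer has $\check A=\check\eta^\top\Gamma$ nonsingular, and there is a vector $\check b$, not depending on the new pair, such that*

$$\check\eta^\top x^*=\check A\,(v_{y^*}+\xi^*+e^*)+\check b,\qquad \mathrm E^*\min(\|e^*\|/L,\,1)\le C\delta . \tag{4.2}$$

*Here $\mathrm E^*$ is expectation over the new pair.*

With a fixed law of $(Y,Z)$, a fixed basis and no contamination, $e^*=O_P(\sqrt{p/n})$ whenever $p/n\to0$. This holds uniformly over $\Gamma$ and over all laws of $W$, including discrete and singular ones. An affine map replaces the rotation in (1.2), because there may be no covariance matrix with which to fix a scale. The error is measured on the scale of the true reduction, so it cannot be made small by shrinking $\check A$.

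### 4.3 A lower bound

The next result uses standard normal subfamilies. Huang et al. (2023) proved a related bound for subspace estimation in forward models, and the contamination argument follows Chen et al. (2018).

Let $r=d$, and let $f_Y$ have mean zero and covariance $\lambda I_d$. If the responses are fixed, these are sample moments. Let $\mathcal N$ be the class of models (2.1) with normal errors, $\xi\perp\!\!\!\perp W$, $\mathrm{Var}(\xi)=I_d$, and $v_y=\beta f_y$ for some $I_d\preceq\beta\preceq2I_d$.

**Theorem 4.** *Let $0\le\zeta\le1$ and $\kappa=1+1/\lambda$. For every estimator $\check\eta$, there are a model in $\mathcal N$ and a contamination of at most $\zeta n$ pairs such that, for any choice of $\check b$, the error defined by the identity in (4.2) satisfies*

$$\Pr\Big[\|e^*\|\ge c\min\Big\{1,\ \sqrt{\kappa d(p-d)/n}+\zeta\Big\}\Big]\ge c .$$

For fixed $d$, $r$ and signal strength, Theorems 3 and 4 give the minimax rate $\sqrt{p/n}+\zeta$. It is the same for arbitrary errors satisfying (C3) as for normal errors.

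## 5. Discussion

Under (C3), moment conditions on $W$ are not needed for SRIR, and moment conditions on $\xi$ are needed only because SRIR uses least squares. Neither is needed for estimating the reduction at the optimal rate.

The two methods have different costs. SRIR requires one eigendecomposition, and its bound is explicit in $d$ and $\lambda$. We have no polynomial-time algorithm for minimizing (4.1) when $p$ grows, and we have not optimized the dependence of Theorem 3 on $d$ or on the signal strength. Theorem 3 also requires (C3), which can be stronger than sufficiency outside the setting of Proposition 1. Finally, we have taken $d$ as known and $\alpha$ as given.

## Supplementary Materials

### S1. Proof of Proposition 1

If $\xi\perp\!\!\!\perp W$, then $W$ is independent of $(Y,Z)$. Since $X$ is an affine function of $(Z,W)$, sufficiency follows.

Conversely, let $g$ be bounded and measurable. Put $m(\xi)=\mathrm E\{g(W)\mid\xi\}$ and $k(Z)=\mathrm E\{g(W)\mid Z\}$. By (2.1) and sufficiency,

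$$m(\xi)=\mathrm E\{g(W)\mid Z,Y\}=k(\xi+v_Y)\quad\text{almost surely}.$$

Hence, for almost every $v$ under the law of $v_Y$, we have $m=k(\cdot+v)$ Lebesgue almost everywhere. Translation is continuous in $L^1_{\rm loc}$, so this holds for every $v$ in the support. For the same reason, the periods of $k$ form a closed group. This group is dense, so $k$ and $m$ are constant almost everywhere. Thus $\xi\perp\!\!\!\perp W$. ∎

### S2. Proof of Theorem 1

We work in $\mathbb R^{n+p}$. Vectors and matrices indexed by the $n$ observations, including $P$, are padded with zeros. Put

$$\tilde X=\begin{pmatrix}n^{-1/2}\mathbf X\\ \sqrt\alpha I_p\end{pmatrix},\qquad \tilde E=\begin{pmatrix}n^{-1/2}\mathbf E\\ \sqrt\alpha I_p\end{pmatrix},\qquad \tilde V=\begin{pmatrix}n^{-1/2}\mathbf V\\ 0\end{pmatrix}.$$

Then $\tilde X=\tilde V\Gamma^\top+\tilde E$, $\hat\Sigma=\tilde X^\top P\tilde X$, $\hat\Delta=\tilde X^\top(I-P)\tilde X$ and $\Delta_n=\tilde E^\top\tilde E$.

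Let $\Pi$, $H$ and $Q$ project onto the columns of $\tilde E$, of $\tilde E\Gamma_0=\tilde X\Gamma_0$, and of $(P,\tilde V)$, respectively. The rank of $Q$ is at most $2r$. Let $\Pi_{11}$ be the leading $n\times n$ block of $\Pi$. With $\mathbf W=\mathbf E\Gamma_0$ and $u=W^*-\bar W=\Gamma_0^\top(x^*-\bar x)$, define

$$h=\mathbf W(\mathbf W^\top\mathbf W+n\alpha I)^{-1}u,\qquad \ell=\tfrac n{n+1}u^\top(\mathbf W^\top\mathbf W+n\alpha I)^{-1}u,\qquad \mathcal L=\{\ell\le1\}.$$

Set $h=0$ and $\ell=0$ if the inverse does not exist.

**Lemma 1.** *(i) We have $\mathrm E\,\mathrm{tr}\,\Pi_{11}\le p_\alpha$, $\Pr(\mathcal L^c)\le2p_\alpha/n$ and $\mathrm E(\|h\|^21_{\mathcal L})\le4p_\alpha/n$.*

*(ii) Let $D$ be a symmetric function of the training errors, supported on the first $n$ rows, with $\|D\|_F^2\le k$. Then*

$$\mathrm E\|\Pi D\|_F^2\le2kp_\alpha/n,\qquad \mathrm E(n\|D^\top h\|^21_{\mathcal L})\le8kp_\alpha/n .$$

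*Proof.* The first bound follows from $\mathbf E^\top\mathbf E\preceq T_+$. Let

$$T_w=\Gamma_0^\top T_+\Gamma_0=\mathbf W^\top\mathbf W+\tfrac n{n+1}uu^\top ,$$

and let $u_+=nu/(n+1)$, the deviation of $W^*$ from the mean of all $n+1$ points. The Sherman–Morrison formula gives

$$(\mathbf W^\top\mathbf W+n\alpha I)^{-1}u=(1+\ell)\tfrac{n+1}n(T_w+n\alpha I)^{-1}u_+ . \tag{S.1}$$

So $\ell/(1+\ell)\le\frac{n+1}n u_+^\top(T_w+n\alpha I)^{-1}u_+$, with a Moore–Penrose inverse if necessary. By exchangeability of the $n+1$ points and interlacing of eigenvalues,

$$\mathrm E\frac\ell{1+\ell}\le\frac1n\mathrm E\,\mathrm{tr}\{T_w(T_w+n\alpha I)^{-1}\}\le\frac{p_\alpha}n .$$

Since $\|h\|^2\le2\ell$, part (i) follows.

For (ii), condition on $\epsilon^*$ and on the unordered training errors. This fixes $D$, $\ell$, $\|h\|$ and $\mathrm{tr}\,\Pi_{11}$. Let $G$ be either $\Pi_{11}$ or $hh^\top$. Its conditional mean commutes with every permutation matrix and annihilates $1_n$. It therefore equals $\mathrm{tr}(G)(I_n-1_n1_n^\top/n)/(n-1)$. Now apply (i). ∎

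On the event $\mathcal G=\{\Lambda\succeq\lambda\Omega_n\}$, define

$$U=P\tilde V\Omega_n^{-1/2},\qquad N=(I-P)\tilde V\Omega_n^{-1/2},\qquad \Xi=\tilde E\eta_n\Omega_n^{-1/2}.$$

Since $\eta_n^\top\Delta_n\eta_n=S_n$ and $\Gamma_0^\top\Delta_n\eta_n=0$,

$$U^\top U\succeq\lambda I_d,\qquad N^\top N+\Xi^\top\Xi=I_d,\qquad H\Xi=0. \tag{S.2}$$

Write $\Psi(U)=U(U^\top U)^{-1}$ and $D=\Psi(U)-N$. The two terms have orthogonal ranges, so $\|D\|_F^2\le\kappa d$. Finally, let $\omega=\|\Pi Q\|$ and $\chi=\omega\sqrt\kappa$.

**Lemma 2.** *There is a universal $c_0>0$ such that, on $\mathcal G\cap\{\chi\le c_0\}$,*

$$\|A_n^\top A_n-I_d\|\le C(\|\Pi N\|+\chi^2),\qquad \|e_n-\sqrt nD^\top h\|\le C\kappa\omega\sqrt n\|Ph\| .$$

*Proof.* Put $A=A_n^\top$. Since $\Gamma^\top\eta_n=I_d$, we can write $\hat\eta=\eta_n\Omega_n^{-1/2}A+\Gamma_0\Theta$ for some $\Theta$. Then

$$T:=\tilde X\hat\eta=(U+N+\Xi)A+B_0,\qquad B_0=\tilde E\Gamma_0\Theta .$$

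*Preliminary bounds.* For a unit vector $a$, (S.2) gives $\|(U+P\Xi)a\|\ge\sqrt\lambda-\omega\ge\sqrt\lambda/2$ and $\|\{N+(I-P)\Xi\}a\|\le\sqrt2$. By the Courant–Fischer theorem, $\hat\lambda_d\ge\lambda/8$. As $T^\top PT=\mathrm{diag}(\hat\lambda_j)$, we get $\|\Psi(PT)\|\le\sqrt{8\kappa}$.

The eigenvector equation reads $\tilde X^\top\{T-PT-\Psi(PT)\}=0$. The range of $H$ lies in that of $\tilde X$, so $H$ annihilates the matrix in braces. Using $H\Xi=0$, we obtain

$$B_0=H\{\Psi(PT)-NA+P(\Xi A+B_0)\}. \tag{S.3}$$

Every term in the braces lies in the range of $Q$, and $\|HQ\|\le\omega$. Hence $\|B_0\|\le C\chi(1+\|A\|)$.

The matrix $(I-P)T=\{N+(I-P)\Xi\}A+(I-P)B_0$ has orthonormal columns. The Gram matrix of $N+(I-P)\Xi$ is within $3\omega$ of $I_d$. For small $c_0$, the singular values of $A$ therefore lie in $[1/2,2]$. Put $B=B_0A^{-1}$ and $J=P(\Xi+B)$. Then $\|B\|\le C\chi\le1$ and $\|J\|\le2\omega$.

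*The normalization.* From $T^\top(I-P)T=I_d$ and $\Xi^\top B=0$,

$$(AA^\top)^{-1}=I_d+N^\top(\Xi+B)+(\Xi+B)^\top N+B^\top B-J^\top J .$$

The columns of $\Xi+B$ lie in the range of $\Pi$. Thus

$$\|(AA^\top)^{-1}-I_d\|\le C(\|\Pi N\|+\chi^2)\le C\chi,$$

which gives the first claim.

*The expansion.* We have $PT=(U+J)A$, and so $\Psi(PT)A^{-1}=\Psi(U+J)(AA^\top)^{-1}$. Equation (S.3) becomes

$$B=H(D+D'),\qquad D'=\Psi(U+J)(AA^\top)^{-1}-\Psi(U)+J=PD' .$$

The derivative of $\Psi$ at a full-rank matrix $U_1$, in the direction $J$, is

$$\{I-\Psi(U_1)U_1^\top\}J(U_1^\top U_1)^{-1}-\Psi(U_1)J^\top\Psi(U_1).$$

On the segment from $U$ to $U+J$, the least singular value is at least $\sqrt\lambda/2$. So $\|\Psi(U+J)-\Psi(U)\|\le16\omega/\lambda$, and

$$\|D'\|\le C(\chi/\sqrt\lambda+\omega/\lambda+\omega)\le C\kappa\omega .$$

Since $B=\tilde E\Gamma_0\Theta A^{-1}$, the matrix $\Theta A^{-1}$ is the least squares coefficient of $D+D'$ on $\tilde E\Gamma_0$. Therefore

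$$e_n=(\Theta A^{-1})^\top u=\sqrt n\,(D+D')^\top h,$$

and the second claim follows. ∎

To prove the theorem, set $N=D=0$ off $\mathcal G$. Both are symmetric functions of the training errors. On the event of Lemma 2,

$$\|A_n^\top A_n-I_d\|+\|e_n\|\le C\big(\|\Pi N\|_F+\sqrt n\|D^\top h\|\big)+C\kappa\big(\|\Pi Q\|_F^2+n\|Ph\|^2\big).$$

Restrict to $\mathcal L$. By Lemma 1, the first group of terms has second moment at most $C\kappa dp_\alpha/n$, and the second has mean at most $C\kappa rp_\alpha/n$. Also $\Pr(\chi>c_0)+\Pr(\mathcal L^c)\le C\kappa rp_\alpha/n$. Markov's inequality completes the proof. ∎

### S3. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Let $\boldsymbol\xi$ have uncentered rows $\xi_i^\top$, and put $\tilde\xi=n^{-1/2}\boldsymbol\xi$. Write $\rho^2=Kd(p_\alpha+d)/n+\alpha\|\eta\|_F^2$. We may assume that $\rho$ is small.

The columns of $\eta-\eta_n$ lie in $\mathrm{span}(\Gamma_0)$, and $H\tilde E\eta_n=0$. Hence $\tilde E\eta_n=(I-H)\tilde E\eta$, which gives

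$$\|\tilde E\eta_n-\tilde\xi\|\le\|H\tilde\xi\|+\|\bar\xi\|+\sqrt\alpha\|\eta\| \tag{S.4}$$

and

$$g:=(\eta-\eta_n)^\top(x^*-\bar x)=\boldsymbol\xi^\top h+n\alpha\,\eta^\top\Gamma_0(\mathbf W^\top\mathbf W+n\alpha I)^{-1}u. \tag{S.5}$$

We claim that there is an event $\mathcal L'$ such that

$$\Pr(\mathcal L'^c)+\mathrm E\{(\|H\tilde\xi\|_F^2+\|g\|^2)1_{\mathcal L'}\}\le C\rho^2. \tag{S.6}$$

Under (C1), take $\mathcal L'=\mathcal L$ and condition on $W_1,\dots,W_n,W^*$. Cross terms in the $\xi_i$ vanish. Since $H\preceq\Pi$, Lemma 1(i) gives

$$\mathrm E\|H\tilde\xi\|_F^2\le Kdp_\alpha/n,\qquad \mathrm E(\|\boldsymbol\xi^\top h\|^21_{\mathcal L})\le4Kdp_\alpha/n .$$

The last term in (S.5) is absent if $\alpha=0$. Otherwise, by (S.1) and exchangeability, its second moment on $\mathcal L$ is at most

$$Cn\alpha^2\|\eta\|_F^2\,\mathrm E\|T_w(T_w+n\alpha I)^{-2}\|\le C\alpha\|\eta\|_F^2 .$$

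Under (C2), $H$ and $h$ are invariant under nonsingular linear maps of $W$, so take $\mathrm{Var}(W)=I$. We use Theorem 3.1 of Oliveira (2013). Under the fourth moment bound in (C2), it states that, with probability at least $1-2e^{-s}$,

$$n^{-1}\sum_iW_iW_i^\top\succeq\big[1-C\{K(p+2s)/n\}^{1/2}\big]I .$$

Let $\mathcal L'$ be the event that $n^{-1}\sum_iW_iW_i^\top\succeq\frac34I$ and $\|\bar W\|\le\frac12$. Then $\Pr(\mathcal L'^c)\le2e^{-cn/K}+4p/n\le C\rho^2$. On $\mathcal L'$ we have $\mathbf W^\top\mathbf W/n\succeq I/2$, so

$$\|H\tilde\xi\|_F^2+\mathrm E^*\|g\|^2\le7\|\mathbf W^\top\boldsymbol\xi/n\|_F^2 .$$

Each entry of $\mathbf W^\top\boldsymbol\xi/n$ is a sample covariance of uncorrelated standardized variables, with second moment at most $(K+1)/n$. This proves (S.6) in both cases.

Now $S_n$ is the Gram matrix of $\tilde E\eta_n$, while $\mathrm E\|\tilde\xi^\top\tilde\xi-I_d\|_F^2\le Kd^2/n$ and $\mathrm E\|\bar\xi\|^2=d/n$. By (S.4) and (S.6),

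$$\|S_n-I_d\|+\|g\|\le t/10$$

outside an event of probability at most $C\rho^2/t^2$. When this inequality holds, $\Lambda\succeq(\lambda/2)\Omega_n$. Moreover, $O=\Omega_n^{-1/2}\Omega^{1/2}$ satisfies $\|(O^\top O)^{-1}-I_d\|\le t/10$, because $\Omega\succeq I_d$. Finally,

$$\hat A=A_nO,\qquad e^*=O^{-1}e_n-\Omega^{-1/2}g .$$

Apply Theorem 1 with $\lambda/2$ and $t/10$. ∎

*Proof of Corollary 1.* Here $M=0$ and $\Lambda\to\mathrm{Var}(v_Y)$. Both $\hat\Delta$ and $\Delta_n$ converge in probability to $\Delta$, and (C1) or (C2) holds for some $K$. Let $R$ be the orthogonal polar factor of $\hat A$. By Theorem 2, $\hat A-R$ and $e^*$ are $O_P(n^{-1/2})$. So is $\eta^\top(\bar x-\mu)$, which proves (a).

For (b), we show that $\hat c=O_P(n^{-1/2})$. Write $v_i=v_{y_i}$, $a_i=1+\|v_i\|+\|\epsilon_i\|$ and $b_i=1+\|f_{y_i}\|$. We have

$$\hat v_i=\hat\eta^\top\mathbf X^\top\mathbf F(\mathbf F^\top\mathbf F)^{-1}(f_{y_i}-\bar f)=\{R\beta+O_P(n^{-1/2})\}(f_{y_i}-\bar f).$$

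Thus $\|\hat v_i-Rv_i\|\le b_iO_P(n^{-1/2})$, uniformly in $i$. Since $\max_ib_i=o_P(\sqrt n)$, also $\|\hat v_i\|\le a_iO_P(1)$. In addition, $\hat\Delta=\Delta+O_P(n^{-1/2})$.

Divide the sum in (3.1) by $n$, and replace $\hat v_i,\hat\Delta,\bar x$ by $Rv_i,\Delta,\mu$. The change is at most $O_P(n^{-1/2})\,n^{-1}\sum_i(a_i^2b_i+a_i^3)=O_P(n^{-1/2})$. What remains is

$$-Rn^{-1}\sum_iv_i(2v_i^\top\xi_i+\epsilon_i^\top\Delta^{-1}\epsilon_i).$$

These summands are independent, centered and square integrable. Since $(\hat{\mathbf V}^\top\hat{\mathbf V}/n)^{-1}=O_P(1)$, the result follows. ∎

### S4. Proof of Theorem 3

In this section, constants may depend on $d$, $\pi$ and $L/\gamma$. The criterion is translation invariant, so take $\mu=0$. By rescaling $\Gamma$, $\eta$ and $v$, take $L=1$. Let $\tau=1/(20d)$, and let $\mathbb P$ be the true law.

**Lemma 3.** *If $\mathcal D_{\mathbb P}(\eta',\Gamma')\le\delta\le c$, then $\eta'^\top\Gamma$ is nonsingular, and*

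$$\eta'^\top X=\eta'^\top\Gamma(Z+e)+b,\qquad \mathrm E\min(\|e\|,1)\le C\delta,$$

*for a constant vector $b$.*

*Proof. Step 1: anti-concentration.* Let $g\in\mathbb R^p$ satisfy $g^\top\Gamma'=0$, and suppose that $a=\Gamma^\top g\ne0$. Since $g-\eta a$ is orthogonal to $\Gamma$, we have $g^\top X=a^\top Z+w_g$, where $w_g$ is a linear function of $W$.

Take $J_1,J_2,s$ from (C4) for the direction $a/\|a\|$. For every $x$,

$$\Pr\{x-(s+\gamma)\|a\|<g^\top\epsilon\le x-s\|a\|\}\le\Pr(g^\top X\le x\mid Y\in J_1)-\Pr(g^\top X\le x\mid Y\in J_2)\le\frac{2\delta}\pi .$$

Since $\epsilon\perp\!\!\!\perp Y$, the variable $g^\top X$ also gives mass at most $2\delta/\pi$ to every interval $(x,x+\gamma\|a\|]$. The event $\{|a^\top Z|\le\sqrt d\|a\|\}$ has probability at least $1/2$ and is independent of $w_g$. Covering by such intervals gives

$$\sup_x\Pr(|w_g-x|\le k\|a\|)\le C\delta(1+k),\qquad k\ge0. \tag{S.7}$$

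For small $\delta$, this rules out $w_g=0$. So no nonzero vector in $\mathrm{span}(\eta)$ is orthogonal to $\Gamma'$, and $\eta^\top\Gamma'$ is nonsingular. Change bases so that $\eta^\top\Gamma'=\eta'^\top\Gamma'=I_d$. Then $G=\eta'-\eta$ satisfies $G^\top\Gamma'=0$. Put

$$T=G^\top X=BZ+w,\qquad Z'=\eta'^\top X=Z+T,$$

where $B=G^\top\Gamma$ has rows $a_j^\top$ and $w\in\mathbb R^d$ is independent of $Z$.

By hypothesis, a box event in $Z'$ and a box event in $T$ are independent up to an error $\delta$. Also, (S.7) applies to $(a_j,w_j)$ whenever $a_j\ne0$. Subtract one constant vector from each of $T$, $w$ and $Z'$, so that every $T_j$ has median zero. These properties and the relations $T=BZ+w$, $Z'=Z+T$ are preserved.

*Step 2: localization.* If $T_j\le0$ and $Z_j'>1$, then $Z_j>1$. Hence $\Pr(Z_j'>1)\le2(\tau+\delta)$, and the lower tail obeys the same bound. For small $\delta$,

$$\Pr(\|Z\|_\infty\le1,\ \|Z'\|_\infty\le1)\ge1-\tau-4d(\tau+\delta)\ge\tfrac12 . \tag{S.8}$$

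On this event, $|w_j|\le2+\sqrt d\|a_j\|$. If $a_j\ne0$, then (S.7) gives $1/2\le C\delta(1+1/\|a_j\|)$, so $\|a_j\|\le C\delta$. For small $\delta$, it follows that

$$\|Bz\|_\infty\le\|z\|_\infty/10\ \text{ for all }z,\qquad \Pr(\|w\|_\infty\le3)\ge\tfrac12 . \tag{S.9}$$

*Step 3: replacing $T$ by $w$.* Fix a box $\mathcal B$ and a vector $z$. The events $\{Bz+w\in\mathcal B\}$ and $\{w\in\mathcal B\}$ can differ only if, for some $j$ with $a_j\ne0$, the coordinate $w_j$ is within $\|a_j\|\|z\|$ of an endpoint of the $j$th side. By (S.7), their probabilities differ by at most $C\delta(1+\|z\|)$.

Let $\mathcal B_1,\mathcal B_2\subseteq[-20,20]^d$ be boxes. Condition on $Z=z$, and apply this bound to $\mathcal B=(\mathcal B_1-z)\cap\mathcal B_2$. This box is empty unless $\|z\|_\infty\le40$, so the tails of $Z$ do not enter. Combining with approximate independence, we obtain

$$|\Pr(Z+w\in\mathcal B_1,\ w\in\mathcal B_2)-\Pr(Z'\in\mathcal B_1)\Pr(T\in\mathcal B_2)|\le C\delta . \tag{S.10}$$

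*Step 4: concentration on a bounded set.* Let $\varphi$ equal $1$ on $[-10,10]$, vanish outside $[-20,20]$, and be linear in between. Put

$$\phi(z)=\prod_j\varphi(z_j),\qquad m=\frac{\mathrm E\{Z'\phi(Z')\}}{\mathrm E\phi(Z')},\qquad \psi(z)=(z-m)\phi(z).$$

Then $\|m\|_\infty\le20$ and $\mathrm E\psi(Z')=0$. The map $\psi$ is $(1+4d)$-Lipschitz in the $\ell_1$ norm.

The function $\varphi$ and the positive and negative parts of $x\varphi(x)$ are bounded and unimodal. By the layer-cake formula, each coordinate of $\psi$ is a signed mixture, of total mass at most $C$, of indicators of boxes in $[-20,20]^d$. Let $F(x)=\mathrm E\psi(Z+x)$ and $\mathcal B_0=[-9,9]^d$. Integrating (S.10) over $\mathcal B_1$ gives

$$\|\mathrm E\{F(w)1(w\in\mathcal B_2)\}\|\le C\delta\quad\text{for every box }\mathcal B_2\subseteq\mathcal B_0 . \tag{S.11}$$

If $\|Z\|_\infty\le1$ and $x\in\mathcal B_0$, then $\psi(Z+x)-x=Z-m$, which does not depend on $x$. So $F(x)-x$ is $\ell_1$-Lipschitz on $\mathcal B_0$, with constant $(2+4d)\tau\le3/10$.

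Let $w^0$ be a coordinatewise median of $w$ given $w\in\mathcal B_0$. Let $\sigma_j=\mathrm{sign}(w_j-w_j^0)1(w\in\mathcal B_0)$, with the sign at a tie chosen in $[-1,1]$ so that $\mathrm E\sigma_j=0$. Each $\sigma_j$ is a combination of three box indicators. By (S.11),

$$C\delta\ge\sum_j\mathrm E[\sigma_j\{F_j(w)-F_j(w^0)\}]\ge\tfrac7{10}\,\mathrm E\{\|w-w^0\|_11(w\in\mathcal B_0)\}. \tag{S.12}$$

With (S.9), this forces $\|w^0\|_\infty\le4$ for small $\delta$. It then gives $\Pr(5<\|w\|_\infty\le9)\le C\delta$.

*Step 5: the tail.* Let $q=\Pr(\|w\|_\infty>9)$ and $\mathcal A=\{\|Z'\|_\infty\le1,\ \|T\|_\infty>8\}$. If $\|w\|_\infty>9$ and $\|Z\|_\infty\le1$, then $\|T\|_\infty>8$. By (S.8) and approximate independence,

$$\Pr(\mathcal A)\ge\tfrac12(1-\tau)q-\delta .$$

On $\mathcal A$ we have $7<\|Z\|_\infty\le\|T\|_\infty+1$, and so $\|w\|_\infty\ge\|T\|_\infty-\|Z\|_\infty/10>5$. Since $Z$ and $w$ are independent,

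$$\Pr(\mathcal A)\le\tau(q+C\delta).$$

The two bounds give $q\le C\delta$. With (S.12), we conclude that $\mathrm E\min(\|w-w^0\|,1)\le C\delta$.

Finally, $\eta'^\top\Gamma=I_d+B$ has a bounded inverse by (S.9), and $Z'=(I_d+B)Z+w$. Take $e=(I_d+B)^{-1}(w-w^0)$. ∎

To prove the theorem, note that each event in (4.1) is the intersection of a set from $\mathcal J$ with at most $4d$ half-spaces of $\mathbb R^p$. By Sauer's lemma, these events form a class of VC dimension at most $C(p+r)$.

For a class of VC dimension $V$, the largest difference between empirical and true probabilities is at most $C\sqrt{(V+s)/n}$, with probability at least $1-e^{-s}$ (Boucheron et al., 2013, Chapters 6 and 13). Contamination changes each empirical probability by at most $\zeta$. On this event, the empirical and true criteria differ by at most $C\delta$, uniformly in $(\eta',\Gamma')$.

By (C3), $\mathcal D_{\mathbb P}(\eta,\Gamma)=0$. Every empirical minimizer therefore has $\mathcal D_{\mathbb P}(\check\eta,\check\Gamma)\le C\delta$, and Lemma 3 applies. ∎

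### S5. Proof of Theorem 4

In all the models below, $W$ is standard normal. When $\Gamma^\top\check\eta$ is nonsingular, write $\check\eta(\Gamma^\top\check\eta)^{-1}=\eta+\Gamma_0\Theta$. Otherwise set $\|\Theta\|_F=\infty$. Given the training data, $e^*$ is $\Theta^\top W^*$ plus a constant. Anderson's inequality and the Paley–Zygmund inequality show that $\|e^*\|^2\ge\|\Theta\|_F^2/2$ with conditional probability at least $1/12$. It therefore suffices to bound $\|\Theta\|_F$ from below.

Let $k=d(p-d)$, and let $B$ range over the $(p-d)\times d$ matrices with entries $\pm b$. We use two families.

(a) Let $X^\top=(Z^\top+W^\top B,\ W^\top)$ with $Z=f_Y+\xi$, and take $b^2=\min\{1/(4n),1/k\}$. Here $\Gamma^\top=(I_d,0)$ and $\eta^\top=(I_d,-B^\top)$. Thus $\Theta=B-\check B$ for a statistic $\check B$. Changing one sign of $B$ gives Kullback–Leibler divergence $2nb^2\le1/2$ between the sample laws.

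(b) Let $X=(I_d,B^\top)^\top f_Y+\epsilon$ with $\epsilon\sim N(0,I_p)$, and take $b^2=\min\{1/(4n\lambda),1/k\}$. Since $\|B\|\le1$, this model is in $\mathcal N$, with $\beta=(I_d+B^\top B)^{1/2}$ and $\eta=\Gamma$ orthonormal. Changing one sign gives divergence $2n\lambda b^2\le1/2$. The singular values of $\Theta$ are the tangents of the principal angles between $\mathrm{span}(\check\eta)$ and $\mathrm{span}(\Gamma)$. So $\|\Theta\|_F$ is at least the Frobenius sine distance between these spaces. The sine distance between the models $B$ and $B'$ is

$$\|(I+BB^\top)^{-1/2}(B'-B)(I+B'^\top B')^{-1/2}\|_F\ge\|B-B'\|_F/2 .$$

In each family, round the estimate to the nearest model. Neighboring sample laws are within total variation distance $1/2$, by Pinsker's inequality. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), the expected number of wrong signs is at least $k/4$ for some $B$. At least $k/8$ signs are then wrong with probability at least $1/8$. On that event, the triangle inequality gives $\|\Theta\|_F\ge cb\sqrt k$. The two families together yield the bound $c\min\{1,\sqrt{\kappa k/n}\}$.

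For contamination, take two models of the form (a). One has $B=0$, and the other has a single nonzero entry equal to $\zeta$. Their one-observation laws are within total variation distance $\zeta/2$. By Markov's inequality, the two samples can be coupled to differ in at most $\zeta n$ pairs with probability at least $1/2$. On that event the adversary makes them identical. Under one of the two models, $\|\Theta\|_F\ge\zeta/2$ with probability at least $1/4$. Taking the larger of the two lower bounds completes the proof. ∎
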